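# How Many Rank Vectors Does Batch Predictive Inference Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Batch predictive inference (batch PI) uses $n$ calibration scores to bound a monotone function of $m$ unobserved test scores, by maximizing over a set of rank vectors. This set is exponentially large, the maximization is NP-hard, and the ordering that selects the set is usually chosen heuristically. Here we ask how many rank vectors are really needed. Let $k=\min(n,m)$. With a fixed slack $\delta$ in the level, any batch PI procedure can be replaced by one that uses $\exp(O(\delta^{-2}\log^2k))$ random rank vectors, and this order is optimal. We then find the minimax rank ordering. In the worst case, its bound equals that of the invalid "oracle" ordering run at level $k^{-\kappa+o(1)}$. Here $\kappa\in(1,2]$ is twice the persistence exponent of a Brownian motion above a frozen Brownian path. A finite-sample valid algorithm attains this level with $k^{\kappa+o(1)}$ random rank vectors, whereas confidence bands lose a superpolynomial factor. For the mean, the optimal exponent is $1/2$.

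## 1 Introduction

Suppose that we have $n$ calibration scores and want to bound a function $h$ of $m$ future scores, assuming only exchangeability. Lee, Tchetgen Tchetgen and Dobriban (2024) solve this problem for every monotone $h$. Their method, batch PI, considers all $\binom{n+m}{m}$ ways in which the test scores can interleave with the calibration scores. It keeps a fraction $1-\alpha$ of these *rank vectors*, selected by a *rank-ordering function* $\tilde h$, and reports the largest value of $h$ compatible with them.

They prove that this computation is NP-hard, and give efficient algorithms for sparse and compositional targets. Except for quantiles, their choices of $\tilde h$ are heuristic.

Both issues lead to one question: *how many rank vectors must be examined, and how tight can the resulting bound be?* In this work, we answer it for arbitrary monotone targets and all ratios $n/m$.

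**Notation.** We write $k=\min(n,m)$ and $L=\log(ek)$. The coordinatewise order is $\preceq$, and ${\downarrow}Q$ is the set of rank vectors that are $\preceq$ some member of $Q$. A down-set is a set $D={\downarrow}D$, and an up-set is the complement of one. The standard normal distribution function is $\Phi$. The constants $c,C>0$ may change between lines, and are universal unless a subscript shows a dependence. Limits are taken as $k\to\infty$, uniformly in $n/m$.

### 1.1 Main contributions

1. **A quasi-polynomial version of batch PI.** For any $h$ and $\tilde h$, sampling $\exp(O(\delta^{-2}L^2))$ rank vectors gives a valid bound. With high probability, it is no larger than the batch PI bound at level $\alpha-2\delta$. We prove a matching lower bound (Theorems 1 and 2).

2. **The optimal rank ordering.** Ordering each rank vector by the number of vectors above it is exactly minimax. We identify the exponent of its price, and attain that exponent with polynomially many draws (Proposition 1, Theorem 3 and Corollary 1).

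3. **Suboptimality of bands.** Methods that use $k^{o(1)}$ rank vectors pay a superpolynomial price (Theorem 4).

4. **Use cases.** We find the optimal exponent for the mean, and the level at which the oracle ordering becomes valid (Theorem 5 and Corollary 2).

### 1.2 Problem setting

Let $S_1,\dots,S_{n+m}\in[0,1]$ be exchangeable. Unbounded scores can be mapped increasingly into $[0,1]$. Write $S_{(1)}\le\dots\le S_{(n)}$ for the sorted calibration scores, set $S_{(n+1)}=1$, and let $S^{\rm test}$ be the sorted vector of test scores. The target is $h(S^{\rm test})$, where $h$ is nondecreasing for $\preceq$. We treat upper bounds, since lower bounds follow by reflection.

Let
$$H=H_{n,m}=\{r\in\mathbb N^m:1\le r_1\le\dots\le r_m\le n+1\},\qquad S_{(r)}=(S_{(r_1)},\dots,S_{(r_m)}).$$
Let $R_j$ be one plus the number of calibration scores below $S^{\rm test}_j$, with ties broken at random. Then $R$ is uniform on $H$, and $S^{\rm test}\preceq S_{(R)}$ (Lee et al., 2024). We write $R'$ for a uniform element of $H$ independent of everything else.

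A *list* is a possibly random set $Q\subset H$, independent of the data and the tie-breaking. It gives the bound
$$B_Q(h)=\max_{r\in Q}h(S_{(r)}).$$
We call $Q$ *valid* if
$$\mathbb P(R\in{\downarrow}Q)\ge1-\alpha. \tag{1}$$
On this event, $h(S^{\rm test})\le B_Q(h)$ for all monotone $h$ at once. For distinct scores the converse also holds, as is seen from $h(v)=\mathbf 1\{v\succeq S^{\rm test}\}$.

Batch PI uses the valid list $I_\alpha=\{r:\tilde h(r)\le q_\alpha\}$, where $q_\alpha$ is the $(1-\alpha)$-quantile of $\tilde h(R)$. In particular, it remains valid when the target is chosen after seeing the calibration data.

### 1.3 Related work

The closest work is Lee et al. (2024). Gazin, Blanchard and Roquain (2024) study the joint law of the test ranks and derive envelopes for them. Such envelopes, like the bands of Berk and Jones (1979), correspond to lists with one element.

For the mean alone, there are methods that are not based on lists. Vlassis and Thomas (2026) proved the validity of the test of Gaffke (2005) for independent data. Rodríguez (2026) showed that its discrete analogue fails under sampling without replacement, and gave a correction. These results do not cover general monotone targets.

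Approximating monotone functions on cubes requires a number of samples exponential in the square root of the dimension (Bshouty and Tamon, 1996; Kunsch, 2019). We find that $H$ behaves like a space of much smaller dimension. Our covering argument borrows the link between small balls and metric entropy from Kuelbs and Li (1993). The Brownian exponent is due to Mallein and Miłoś (2018). The logarithmic growth behind our result for the mean goes back to Groeneboom and Pyke (1983).

## 2 Main results

### 2.1 Baseline approaches

**Enumeration.** Computing $B_{I_\alpha}$ directly involves $|H|\ge2^k$ rank vectors.

**A band.** One can choose a single $r$ with $\mathbb P(R\preceq r)\ge1-\alpha$ and evaluate $h$ once. We show below that this can be very conservative.

**The oracle ordering.** Lee et al. (2024) describe $\tilde h(r)=h(S_{(r)})$ as the ideal that a rank ordering should imitate. At level $a$ it gives the bound $O_a(h)$, the $(1-a)$-quantile of $h(S_{(R')})$ given the data. It is not valid in general, but it provides a benchmark.

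### 2.2 Proposed method: sampled batch PI

To draw uniformly from $H$, pick a uniform $m$-subset $a_1<\dots<a_m$ of $\{1,\dots,n+m\}$ and set $r_j=a_j-j+1$.

> **Algorithm 1: Sampled batch PI**
>
> **Input:** Calibration scores, target $h$, ordering $\tilde h$, level $\alpha$, slack $\delta$, number of draws $K$.
>
> **Step 1:** Draw $R^1,\dots,R^K$ independently and uniformly from $H$.
>
> **Step 2:** Let $Q$ consist of the $\lceil(1-\alpha+\delta)K\rceil$ draws with the smallest values of $\tilde h$, breaking ties at random.
>
> **Return:** $B_Q(h)$.

**Theorem 1 (Validity of sampled batch PI).** *Let $n,m\ge1$ and $0<2\delta<\alpha<1$, and let $\tilde h:H\to\mathbb R$ be arbitrary. If*
$$\log K\ge C\delta^{-2}L\big(L+\log^3(1/\delta)\big),$$
*then $Q$ is valid. Moreover, with probability at least $1-e^{-2K\delta^2}$, we have $B_Q(h)\le B_{I_{\alpha-2\delta}}(h)$ for all targets and all data.*

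Thus a small slack in the level replaces the NP-hard computation by a quasi-polynomial one. All proofs are in the Appendix. The main step is the following property of $H$.

**Lemma 1 (Rounding).** *For $0<\delta<1/2$, there is a map $\pi:H\to H$ with $\pi(r)\preceq r$ that takes at most $\exp\{C\delta^{-2}L(L+\log^3(1/\delta))\}$ values and satisfies*
$$\mathbb P(\pi(R)\in D)\le\mathbb P(R\in D)+\delta\quad\text{for every down-set }D.$$

For intuition, view $R$ as a random walk bridge, which fluctuates on about $L$ dyadic scales. Lowering it everywhere by $\eta$ local standard deviations changes its law by about $\eta\sqrt L$ in total variation. We may therefore round it to precision $\eta=\delta/\sqrt L$. This takes about $\eta^{-2}$ bits per scale, and $\delta^{-2}L^2$ bits in all.

This count is sharp, even for adaptive algorithms. Let $r^*_i=1+\#\{j:r_j>n+1-i\}$ for $1\le i\le n$, and define
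$$\tilde h(r)=\sum_{j\le\sqrt k}j^{-3/2}r_j\ \text{ if }m\le n,\qquad \tilde h(r)=\sum_{i\le\sqrt k}i^{-3/2}r^*_i\ \text{ if }m>n. \tag{2}$$

**Theorem 2 (Matching lower bound).** *Fix $\alpha\in(0,1)$, let $0<\delta\le\delta_\alpha$ and $k\ge k_0(\alpha,\delta)$, and use the ordering (2). Consider a randomized algorithm that accesses the data and the target only through at most $K$ evaluations of $f(r)=h(S_{(r)})$. Suppose that:*

1. *for every monotone $f$, its output is at most $\max_{I_{\alpha-2\delta}}f$ with probability at least $1-\delta$;*
2. *under exchangeability, it has coverage $1-\alpha$ for every monotone target, including targets that depend on the calibration scores.*

*Then $\log K\ge c_\alpha\delta^{-2}L^2$. In particular, this bound holds for the size of every valid deterministic list $Q\subset I_{\alpha-2\delta}$.*

### 2.3 The optimal rank ordering

For given $h$ and calibration scores, define the *tail level* of a bound $B$ as $\mathbb P(h(S_{(R')})\ge B)$, with the probability taken over $R'$ only. Then $B\le O_a(h)$ exactly when the tail level exceeds $a$. Larger tail levels therefore mean tighter bounds.

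Let $\varepsilon(Q)$ be the supremum of the numbers $a$ such that, for every monotone $h$ and all calibration scores, $B_Q(h)$ has tail level at least $a$ with probability at least $1/2$ over $Q$. For a deterministic list, this is simply the worst-case tail level. Define
$$p(r)=\mathbb P(R'\succeq r).$$
This takes $O(nm)$ additions to compute, by the usual recursion for lattice paths above a boundary.

**Proposition 1 (Minimax ordering).** *For deterministic $Q$, we have $\varepsilon(Q)=\min_{r\in Q}p(r)$. Among valid deterministic lists, $\varepsilon(Q)$ is maximized by batch PI with $\tilde h=-p$. A single target attains the worst case for all lists, so letting the ordering depend on $h$ does not help.*

The optimal value is an $\alpha$-quantile of $p(R)$, so we need the typical size of $p(R)$. Let $W,W'$ be independent standard Brownian motions. Mallein and Miłoś (2018, Theorem 1.1) prove that there is a constant $\gamma>1/2$ such that, for every $x>0$,
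$$\mathbb P\big(x+W'(t)\ge W(t)\text{ for all }t\le v\mid W\big)=v^{-\gamma+o_P(1)},\qquad v\to\infty. \tag{3}$$
Their statement also imposes $W'(v)>W(v)$. By the FKG inequality (their Fact 2.1), this changes the probability by at most a factor $\Phi(-W(v)/\sqrt v)$, which is uniformly distributed. We set $\kappa=2\gamma$.

**Theorem 3 (The critical exponent).** *We have $1<\kappa\le2$, and $p(R)=k^{-\kappa+o_P(1)}$.*

A typical rank vector is thus dominated by one of polynomially many random ones. This suggests an algorithm that needs no ordering and no knowledge of $\kappa$.

> **Algorithm 2: Batch PI without an ordering**
>
> **Input:** Calibration scores, target $h$, level $\alpha$.
>
> **Step 1:** Draw $\lceil1/\alpha\rceil-1$ independent uniform *pilot* vectors from $H$.
>
> **Step 2:** Make further independent uniform draws until each pilot is $\preceq$ one of them. Let $Q$ be the set of these further draws.
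>
> **Return:** $B_Q(h)$.

**Corollary 1 (Optimality with polynomially many draws).** *Fix $\alpha<1/2$. Every valid list satisfies $\varepsilon(Q)\le k^{-\kappa+o(1)}$, and batch PI with $\tilde h=-p$ attains this rate. Algorithm 2 is valid for all $n,m$, makes $k^{\kappa+o_P(1)}$ draws, and also attains this rate.*

A polynomial number of rank vectors is necessary for any polynomial tail level.

**Theorem 4 (Short lists).** *Fix $\alpha<1/2$. Let $Q$ be a valid list with at most $K$ elements, and put $\omega=\log k/\log(2K)$. If $\omega\ge C_\alpha$, then $\varepsilon(Q)\le k^{-c\log\omega}$. In particular, for large $k$ every band has $\varepsilon(Q)\le k^{-c\log\log k}$.*

## 3 Use cases

### 3.1 Inference on the mean

Define $\varepsilon_{\rm mean}(Q)$ like $\varepsilon(Q)$, with $h$ fixed to be the mean. Let
$$p_{\rm mean}(r)=\min_{S}\ \mathbb P\Big(\sum_jS_{(R'_j)}\ge\sum_jS_{(r_j)}\Big),$$
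where the minimum is over calibration scores.

**Theorem 5 (The exponent for the mean).** *We have $p_{\rm mean}(R)=k^{-1/2+o_P(1)}$. For fixed $\alpha<1/2$, every valid list satisfies $\varepsilon_{\rm mean}(Q)\le k^{-1/2+o(1)}$, and batch PI with $\tilde h=-p_{\rm mean}$ attains this rate.*

For a single quantile, batch PI reproduces the oracle exactly (Lee et al., 2024). For the mean, every ordering loses a polynomial factor in level on some calibration set.

### 3.2 Calibrating the oracle ordering

The exponent $\kappa$ also appears for one fixed target and i.i.d. data.

**Corollary 2 (When the oracle is valid).** *Fix $\nu\in(0,1)$. If $a=k^{-\kappa-\nu}$, then $O_a(h)$ covers all monotone targets simultaneously with probability tending to one.*

*Conversely, let the scores be i.i.d. uniform, let $a=n^{-\kappa+\nu}$, and let $h(v)=\mathbf 1\{v_j\ge j/m-m^{-1/3}\text{ for all }j\}$. Then the coverage of $O_a(h)$ tends to zero as $m\to\infty$ and then $n\to\infty$.*

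## 4 Discussion

The number of rank vectors needed depends on the goal. One is enough for validity. Polynomially many are necessary and sufficient for the optimal worst-case exponent. Imitating an arbitrary ordering takes $\exp(\Theta(\log^2k))$.

Several questions remain. We do not know $\kappa$ in closed form. The constant in Theorem 1 is not explicit, so that result settles the complexity without giving a practical choice of $K$. The tail level is a worst-case criterion, and bands or special-purpose methods can be tighter on particular data. Finally, Theorem 2 concerns algorithms that share the validity of batch PI for calibration-dependent targets. We leave open whether a target fixed in advance allows fewer evaluations.

## Appendix A: Rank vectors as random walks

**Order structure.** The map $r\mapsto r^*$ is conjugation of partitions, and is an order isomorphism from $H_{n,m}$ to $H_{m,n}$. Since $H$ is a distributive lattice, the FKG inequality says that up-sets are positively correlated under the uniform law.

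For distinct scores in $(0,1)$, put $\varrho(v)_j=1+\#\{i\le n:S_i<v_j\}$. Then $\varrho(S_{(r)})=r$ and $\varrho(S^{\rm test})=R$. Hence every monotone $f$ on $H$ arises from the monotone target $h=f\circ\varrho$.

**The free law.** Put
$$\mu=\frac n{m+1},\qquad\theta=\frac\mu{1+\mu},\qquad T=(m+1)\theta\in[k/2,k+1].$$
If $m\le n$, then $\theta\ge1/3$. The gaps of $R$ are $G_i=R_i-R_{i-1}$ for $1\le i\le m+1$, where $R_0=1$ and $R_{m+1}=n+1$.

Under the *free law*, the gaps are instead i.i.d. with $\mathbb P(G_i=g)=(1-\theta)\theta^g$. Conditioning on $\sum_iG_i=n$ recovers their true law, which we call the *rank law*.

The variables $\xi_i=(G_i-\mu)/(1+\mu)$ have free mean zero and free variance $\theta$. Define
$$X_j=\xi_1+\dots+\xi_j=\frac{R_j-1-j\mu}{1+\mu},\qquad X(t)=X_{\lfloor t/\theta\rfloor}.$$
We write $X'$ and $x$ for the corresponding paths of $R'$ and of a fixed $r$.

The *right walk* has steps $-\xi_{m+1},-\xi_m,\dots$. Under the rank law, its $j$th value is $X_{m+1-j}$. The next two lemmas apply to it as well.

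**Lemma 2.** *Take any $\ell\le2(m+1)/3$ gaps, let $y$ be the sum of their $\xi_i$, and put $t=T-\ell\theta$. For $k\ge C$, the density of their rank law with respect to their free law is at most $C$. Uniformly over $|y|\le L\sqrt k$, it equals $(1+o(1))\sqrt{T/t}\,e^{-y^2/(2t)}$.*

*Proof.* A sum of $j\ge(m+1)/3$ free gaps equals $s=j\mu+(1+\mu)y$ with probability
$$\frac j{s+j}\binom{s+j}s\theta^s(1-\theta)^j.$$
The binomial distribution appearing here has variance $(j+y)\theta$, and $s$ exceeds its mean by $y$. By Stirling's formula, the probability is
$$(1+o(1))(1-\theta)(2\pi j\theta)^{-1/2}e^{-y^2/(2j\theta)}$$
for $|y|\le L\sqrt k$. The law of the sum is unimodal with mode at $|y|\le2$, so this also bounds its maximum. The density in the statement is the probability for $(m+1-\ell,-y)$ divided by the probability for $(m+1,0)$. ∎

**Lemma 3.** *The free walk can be coupled with a standard Brownian motion $W$ so that the following holds for all $u\ge2$ and $z\ge1$. With probability at least $1-e^{-z}$,*
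$$|X(t)-W(t')|\le C(\log u+z)\quad\text{whenever }t\le u,\ |t'-t|\le1.$$

*Proof.* Sakhanenko (1984) shows that independent centered variables with $\lambda\mathbb E|\xi_i|^3e^{\lambda|\xi_i|}\le\mathbb E\xi_i^2$ can be coupled with independent Gaussians of the same variances so that $\mathbb Ee^{c\lambda\Delta}\le1+\lambda\sigma$. Here $\Delta$ is the largest difference of partial sums, and $\sigma^2$ is the total variance.

In our case, $|\xi_i|=\theta$ when $G_i=0$. The event $G_i\ge1$ has probability $\theta$, and on it $(1-\theta)(G_i-1)$ is stochastically smaller than a unit exponential. Thus $\mathbb E|\xi_i|^3e^{|\xi_i|/2}\le C\theta$, and the condition holds with a universal $\lambda\le1/2$.

As in Waudby-Smith et al. (2025), apply the coupling independently on the time blocks ending at $2^{2^a}$, $a\ge0$. Multiplying the bounds gives
$$\mathbb E\exp\Big(c\max_{j\theta\le u}|X_j-W(j\theta)|\Big)\le u^4.$$
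Now use Markov's inequality, and a union bound for the oscillation of $W$ over unit intervals. ∎

Under the rank law, we attach $W$ using the same conditional distribution given the gaps in question. The density bound of Lemma 2 then holds for the gaps and $W$ jointly.

## Appendix B: Additional proofs

### B.1 Proof of Lemma 1

By conjugation, assume $m\le n$. After rescaling $\delta$, it suffices to obtain the error $C\delta$ for all $\delta$ below a universal constant. Put
$$\eta=\delta/\sqrt L,\qquad\rho=n/m,\qquad d_j=\min(j,m+1-j),\qquad J=\lceil C_1\eta^{-2}\log^2(1/\eta)\rceil,$$
where $C_1$ is a large universal constant.

*Step 1: Lowering the ranks.* Realize $R_j=1+\#\{i:U_i<V_{(j)}\}$, where $U_1,\dots,U_n,V_1,\dots,V_m$ are independent uniforms. Let
$$w(v)=\min(v,1-v),\qquad\phi=\eta\min\big(w,\sqrt{w/m}\big),\qquad\psi(v)=v-\phi(v).$$
Then $\psi$ is an increasing bijection of $[0,1]$. The $\chi^2$-divergence of $\psi(V_1)$ from $V_1$ is
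$$\int_0^1\frac{(\phi')^2}{\psi'}\le4\eta^2\int_0^{1/2}\min\Big(1,\frac1{mw}\Big)dw\le\frac{4\delta^2}m.$$
Define $R^-$ like $R$, with $\psi(V_{(j)})$ in place of $V_{(j)}$. The Kullback–Leibler divergence of its law from that of $R$ is at most $4\delta^2$. By Pinsker's inequality, their total variation distance is at most $2\delta$.

With probability $1-C\delta$, we have $w(V_{(j)})\ge\delta/m$ for all $j$, and $w(V_{(j)})\ge d_j/(4m)$ whenever $d_j>J$. The first claim is a union bound. The second fails at index $j$ with probability at most $2(e/4)^{d_j}$.

Given such values of $V$, the difference $R_j-R_j^-$ is binomial. Its mean is at least $\eta\delta\rho$, and is at least $\eta\rho\sqrt{d_j}/2$ if $d_j>J$. Define
$$\Delta_j=\begin{cases}\eta\rho\sqrt{d_j}/4,&d_j>J,\\ \eta\delta\rho/2,&d_j\le J\text{ and }\eta\delta\rho\ge8\log(J/\delta),\\0,&\text{otherwise.}\end{cases}$$
Chernoff's bound shows that
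$$R_j^-\le R_j-\Delta_j\quad\text{for all }j, \tag{4}$$
except with probability at most $C\delta+2\sum_{d>J}e^{-\eta\sqrt d/16}\le C\delta$.

*Step 2: Covering by boxes.* We cover all but $C\delta$ of the mass of $R$ by boxes with side lengths $\Delta_j$.

First consider the coordinates with $d_j\le J$. Each gap has mean $\mu\le\rho$. With probability $1-2\delta$, the first $J$ gaps therefore sum to at most $J\rho/\delta$, and so do the last $J$. If there are fewer than $J$ gaps, take them all. Each of these coordinates then requires at most $\eta^{-C}$ intervals of length $\Delta_j$. This includes the case $\Delta_j=0$, since then $\rho\le\eta^{-C}$ and the coordinates are integers. Together they contribute at most $C\eta^{-2}\log^3(1/\eta)$ to the logarithm of the number of boxes.

Next consider $J<j\le(m+1)/2$. The remaining coordinates are handled in the same way with the right walk. If this range is nonempty, $k$ is large enough for Lemma 2, so we may work under the free law. Apply Lemma 3 with $u=j$ and $z=\log(j^2/\delta)$ for each $j$. With probability $1-C\delta$,
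$$|X_j-W(j\theta)|\le C\log(j/\delta)\le\eta\sqrt j/32\quad\text{for all }j>J.$$
Since $1+\mu\le2\rho$, it now suffices to cover the Gaussian vector $Y=(W(j\theta)/\sqrt j)_j$ by sup-norm balls of radius $3\epsilon$, where $\epsilon=\eta/96$.

On each dyadic block of indices, $\max|Y_j|\le\epsilon$ has probability at least $\mathbb P(\sup_{[0,2]}|W|\le\epsilon)\ge e^{-C/\eta^2}$. Symmetric convex sets are positively correlated under a centered Gaussian law (Royen, 2014). Hence $\mathbb P(\|Y\|_\infty\le\epsilon)\ge e^{-\beta}$ with $\beta=CL/\eta^2$.

Let $\mathcal K$ be the Cameron–Martin ball of radius $\lambda=\sqrt{2\beta}+\sqrt{2\log(1/\delta)}$. By Gaussian isoperimetry (Borell, 1975), $Y$ lies within $\epsilon$ of $\mathcal K$ with probability at least $\Phi(\lambda+\Phi^{-1}(e^{-\beta}))\ge1-\delta$.

Shifting a symmetric set by a vector of Cameron–Martin norm at most $\lambda$ multiplies its probability by at least $e^{-\lambda^2/2}$. A maximal subset of $\mathcal K$ with pairwise distances above $2\epsilon$ therefore has at most $e^{\lambda^2/2+\beta}\le e^{CL/\eta^2}$ points. The balls of radius $3\epsilon$ around these points give the cover.

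In total, the logarithm of the number of boxes is at most
$$C\eta^{-2}\big(L+\log^3(1/\eta)\big)\le C\delta^{-2}L\big(L+\log^3(1/\delta)\big).$$

*Step 3: Rounding.* Partition $H$ into cells according to the first box containing each point, with one more cell for the uncovered points. Let $\pi(r)\in H$ be the coordinatewise minimum of the cell of $r$. By (4), $R^-\preceq\pi(R)$ with probability $1-C\delta$. For every down-set $D$,
$$\mathbb P(\pi(R)\in D)\le\mathbb P(R^-\in D)+C\delta\le\mathbb P(R\in D)+C\delta.\qquad∎$$

### B.2 Proof of Theorem 1

Take $\pi$ from Lemma 1 with error $\delta/2$, and let $M$ be its number of values. Our assumption ensures that $K\ge2M/\delta$. Put $s=\lceil(1-\alpha+\delta)K\rceil$.

Sort $R,R^1,\dots,R^K$ by $\tilde h$, using i.i.d. tie-breakers. Among the first $s+1$ vectors, at most $M$ have a value of $\pi$ shared by none of the other $s$. If $R$ is among the first $s+1$, the other $s$ form $Q$. If it also shares its value with one of them, say $R^i$, then $\pi(R)=\pi(R^i)\preceq R^i$. By exchangeability,
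$$\mathbb P(\pi(R)\in{\downarrow}Q)\ge\frac{s+1-M}{K+1}\ge1-\alpha+\frac\delta2.$$
Since $Q$ is independent of $R$, Lemma 1 with $D={\downarrow}Q$ gives (1).

By Hoeffding's inequality, at least $s$ draws fall in $I_{\alpha-2\delta}$ with probability at least $1-e^{-2K\delta^2}$. In that case $Q\subset I_{\alpha-2\delta}$. ∎

### B.3 Proof of Theorem 2

Let $I=I_{\alpha-2\delta}$, which is a down-set. We first show that every deterministic $Q\subset I$ satisfies
$$\mathbb P(R\in{\downarrow}Q)\le1-\alpha-2\delta+C|Q|e^{-c_\alpha L^2/\delta^2}. \tag{5}$$
For this we may assume $m\le n$, by conjugation.

*Step 1: The boundary layer.* Let $F(r)=\sum_{j\le\sqrt m}j^{-3/2}x_j$, an increasing affine function of $\tilde h(r)$. Write $I=\{F\le q\}$, where $q$ is the $(1-\alpha+2\delta)$-quantile of $F(R)$.

We have $F(R)=\sum_ia_i\xi_i$, where $a_i=\sum_{i\le j\le\sqrt m}j^{-3/2}\le3$ and $\sum_ia_i^2\asymp L$. By Lyapunov's theorem, it is asymptotically normal under the free law, with variance of order $L$. The same holds under the rank law, because the density in Lemma 2 tends to one in probability. Hence, for $\tau=C_\alpha\delta\sqrt L$ and large $k$,
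$$\mathbb P(F(R)\le q-\tau)\le1-\alpha-2\delta.$$
If instead $F(R)>q-\tau$ and $R\preceq r\in I$, then
$$\sum_{j\le\sqrt m}j^{-3/2}|X_j-x_j|=F(r)-F(R)\le\tau. \tag{6}$$

*Step 2: One vector covers little of the layer.* We bound the free probability of (6) for fixed $r$. There are $A\asymp L$ dyadic blocks $(2^a,2^{a+1}]$ inside $[m^{1/4},m^{1/2}]$. Split each into $N$ intervals of length $2b=2^a/N$, where $N$ is a power of two of order $L/\delta^2$. For an interval $(j,j+2b]$, put
$$\zeta(X)=\sum_{i=1}^b(X_{j+b+i}-X_{j+i}).$$
These variables involve disjoint sets of gaps, so they are independent. Each has variance of order $b^3$, and $b\to\infty$. By the central limit theorem, there is a universal $c_1>0$ such that $|\zeta(X)-\zeta(x)|>c_1b^{3/2}$ with probability at least $3/4$, whatever $x$ is.

When this happens, the interval contributes at least $c_1(4N)^{-3/2}$ to the sum in (6). Except with probability $e^{-NA/8}$, it happens for at least half of the $NA$ intervals. The sum is then at least $c_1A/(16\sqrt N)$.

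Take $N$ to be the largest power of two for which this exceeds $\tau$. Then $N\asymp_\alpha L/\delta^2$, as required. Lemma 2 and a union bound over $Q$ prove (5).

*Step 3: Algorithms.* Let the scores be a random permutation of $n+m$ fixed distinct numbers in $(0,1)$. The calibration scores then determine $R$. Put
$$f_0(r)=\mathbf 1\{r\notin I\},\qquad f_R(r)=\max\big(f_0(r),\mathbf 1\{r\succeq R\}\big).$$
The target $h=f_R\circ\varrho$ is monotone, depends only on the calibration scores, and has $h(S^{\rm test})=1$.

Let $Q$ be the set of points of $I$ queried when the algorithm is run on $f_0$. It is independent of $R$. If $R\notin{\downarrow}Q$, the runs on $f_0$ and $f_R$ with the same internal randomness coincide. The output on $f_0$ is positive with probability at most $\delta$. Therefore
$$1-\alpha\le\delta+\mathbb P(R\in{\downarrow}Q),$$
and (5) gives $K\ge c\delta e^{c_\alpha L^2/\delta^2}$. For large $k$ this proves the claim, after decreasing $c_\alpha$. ∎

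### B.4 Proof of Proposition 1

If the maximum defining $B_Q(h)$ is attained at $r$, monotonicity shows that the tail level is at least $p(r)$.

For the converse, enumerate $H=\{r^1,r^2,\dots\}$. Choose sets $S^1,S^2,\dots$ of distinct calibration scores in $(0,1)$, each lying entirely below the next. Define
$$h(v)=\max\{a:v\succeq S^a_{(r^a)}\},\qquad\max\varnothing=0.$$
This target is monotone. For $b>a$, the relation $S^a_{(r)}\succeq S^b_{(r^b)}$ forces $r$ to be the top element of $H$. Thus $h(S^a_{(r)})\ge a$ exactly when $r\succeq r^a$. It follows that
$$r^a\in{\downarrow}Q\ \Longrightarrow\ B_Q(h)\text{ has tail level at most }p(r^a)\text{ on the data }S^a. \tag{7}$$
This proves the formula for $\varepsilon(Q)$.

Since $p$ is nonincreasing, ${\downarrow}Q\subset\{p\ge\varepsilon(Q)\}$. If $Q$ is valid, the $(1-\alpha)$-quantile $q_\alpha$ of $-p(R)$ is therefore at most $-\varepsilon(Q)$. Hence $\varepsilon(I_\alpha)=-q_\alpha\ge\varepsilon(Q)$. ∎

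### B.5 Proof of Theorems 3 and 5

*Step 1: The bound $\gamma\le1$.* For a Brownian motion $\beta$ on $[0,v]$ and a bounded measurable functional $F$, Boué and Dupuis (1998) show that
$$-\log\mathbb Ee^{-F(\beta)}=\inf_a\mathbb E\Big[F\Big(\beta+\int_0^\cdot a\Big)+\frac12\int_0^va^2\Big],$$
where $a$ ranges over progressively measurable controls. Take $\beta=(W'-W)/\sqrt2$ and $F(\beta)=\lambda\mathbf 1\{\min(1+\sqrt2\beta)<0\}$.

Let $a$ be a control for $\beta$. For fixed $W$, the process $\sqrt2a$ is a control for $W'$, with the same effect on $\beta$ and twice the energy. Applying the formula conditionally on $W$, and using $F\ge0$, gives
$$\mathbb E\big[-\log\mathbb E(e^{-F(\beta)}\mid W)\big]\le-2\log\mathbb Ee^{-F(\beta)}.$$
Let $\lambda\to\infty$. By the reflection principle, the right side becomes $\log v+O(1)$. Fatou's lemma and (3) give $\gamma\le1$, so $1<\kappa\le2$.

*Step 2: Reduction.* For a set $E$ of indices, define
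$$p_E(r)=\mathbb P(R'_j\ge r_j\text{ for all }j\in E),\qquad\bar p_E(r)=\inf_{w\ge0}\mathbb P\Big(\sum_{j\in E}w_j(R'_j-r_j)\ge0\Big).$$
Both are nonincreasing in $E$, and $p_E\le\bar p_E$. By FKG,
$$p_{E\cup E'}\ge p_Ep_{E'},\qquad\bar p_{E\cup E'}\ge\bar p_E\bar p_{E'}. \tag{8}$$
Write $\bar p$ when $E$ contains all indices. The identity
$$\sum_jS_{(r_j)}=mS_{(1)}+\sum_{i=1}^n\big(S_{(n+2-i)}-S_{(n+1-i)}\big)(r_i^*-1)$$
shows that $p_{\rm mean}(r)=\bar p(r^*)$. It therefore suffices to estimate $p(R)$ and $\bar p(R)$ for all $n,m$.

We use one more Gaussian fact. Let $Z$ be standard normal in $\mathbb R^N$, and let $\Pi$ be the projection onto the cone $\{z_1\ge\dots\ge z_N\ge0\}$. Then $\mathbb E|\Pi Z|^2=\frac12\sum_{i\le N}1/i$ (Amelunxen et al., 2014). Since $|\Pi Z|$ is 1-Lipschitz, its variance is at most one, and so
$$|\Pi Z|=\sqrt{\tfrac12\log N}+O_P(1). \tag{9}$$
Now let $Z$ be the vector of increments of $W$ at integer times. A combination $\sum_{i\le N}w_iW(i)$ with $w\ge0$ is the inner product of $Z$ with a vector in this cone. It is therefore at most $|\Pi Z|$ times its standard deviation for fixed weights, with equality when that vector is $\Pi Z$.

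*Step 3: Lower bounds on the main range.* Let $u\to\infty$ with $u\le k/L^2$. Put $b=\log u$ and $E(u)=\{j:b^2\le j\theta\le u\}$. We claim that
$$p_{E(u)}(R)\ge u^{-\gamma+o_P(1)},\qquad\bar p_{E(u)}(R)\ge u^{-1/4+o_P(1)}. \tag{10}$$

First let both walks be free. By Lemma 3, each is within $C_2b$ of its Brownian motion on $[0,u]$, except with probability $u^{-10}$. When this holds for $X$, the first quantity in (10) is at least
$$\mathbb P\big(W'\ge W+2C_2b\text{ on }[b^2,u]\mid W\big)-u^{-10}.$$
Rescale time by $b^2$ and space by $b$. Require that $W'(1)\ge W(1)+2C_2+1$. The conditional probability of this event is positive, and its law does not depend on $u$. Applying (3) to the increments after time one gives the first bound.

For the second, normalize $\sum_jw_j=1$ and approximate $X_j$ by $W(\lceil j\theta\rceil)$. The weighted sum of these Gaussians has standard deviation at least $b$, because all their covariances are at least $b^2$. Uniformly in $w$, the probability is therefore at least
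$$\Phi(-|\Pi Z|-2C_2)-u^{-10},$$
where $N=\lceil u\rceil$. Now apply (9).

We next pass to the rank law. For $R'$, the density in Lemma 2 is at least $c$ on the event $|X'(u)|\le\sqrt k$. Since $\sqrt k\ge L\sqrt u$, the complement has free probability $O(u^{-10})$. For $R$, the density is at most $C$, which preserves convergence in probability. This proves (10).

Set $u_1=k/L^2$, $u_2=\log^2u_1$ and $u_3=\log^2u_2$. The set $E(u_1)$ contributes the factors $k^{-\gamma+o_P(1)}$ and $k^{-1/4+o_P(1)}$. The set $E(u_2)$ contributes $k^{-o_P(1)}$.

*Step 4: The end of the path.* Let $E_0=\{j:j\theta\le u_3\}$. For nondecreasing functions $F_1,\dots,F_N$ on $H$, FKG gives
$$\mathbb P\big(F_i(R')\ge F_i(R)\text{ for all }i\mid R\big)\ge\prod_{i\le N}\mathbb P\big(F_i(R')\ge F_i(R)\mid R\big).$$
Each factor is a valid p-value, so its negative logarithm has mean at most one. With $N\le\lceil\sqrt L\rceil$, the product is therefore $k^{-o_P(1)}$.

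If $\theta\ge1/2$, use the at most $2u_3$ coordinates in $E_0$ as the functions $F_i$.

If $\theta<1/2$, the largest $j\in E_0$ has $\mathbb E(R_j-1)=j\mu\le2u_3$. With probability tending to one, $R_j\le N=\lceil\sqrt L\rceil$ throughout $E_0$. Use $F_i(r)=\#\{j:r_j\ge i\}$ for $i\le N$. This suffices, because $r_j\ge i$ is equivalent to $F_i(r)\ge m+1-j$. At the right end of the path, use the $N$ largest values of $i\le n+1$ instead.

In both cases, $p_{E_0}(R)\ge k^{-o_P(1)}$.

*Step 5: The middle of the path.* Let $E_1=\{j:u_1\le j\theta\le T/2\}$, and now put $b=\log L$. The interval $[u_1,T/2]$ consists of $O(b)$ dyadic blocks. By a union bound, $|W(t)|\le b\sqrt t/2$ on this interval with probability tending to one. Lemmas 2 and 3 give $X(t)\le b\sqrt t$ there, again with probability tending to one.

The function $3b\min(t/\sqrt{u_1},\sqrt t)$ on $[0,T/2]$ has squared Cameron–Martin norm at most $Cb^3$. Shifting $W'$ by it and using Lemma 3, we find that
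$$b\sqrt t\le X'(t)\le5b\sqrt t\quad\text{on }[u_1,T/2]$$
has free probability at least $\frac12e^{-Cb^3}-k^{-1}$. On this event, the density in Lemma 2 is at least $e^{-Cb^2}$. Hence $p_{E_1}(R)\ge k^{-o_P(1)}$.

The sets $E_0,E(u_2),E(u_1),E_1$ and their mirror images cover all indices. The mirror images satisfy the same bounds, by the same arguments for the right walk. By (8),
$$p(R)\ge k^{-2\gamma+o_P(1)},\qquad\bar p(R)\ge k^{-1/2+o_P(1)}.$$

*Step 6: Upper bounds.* Put $u=u_1$ and $b=\log u$. Keep only the first and last $\lfloor u/\theta\rfloor$ gaps. By Lemma 2, we may treat them as free, at the cost of a constant factor for $R'$ and without affecting convergence in probability for $R$. The left and right walks are then independent.

For $p(R)$, each side contributes at most
$$\mathbb P\big(W'\ge W-2C_2b\text{ on }[0,u]\mid W\big)+u^{-10}=k^{-\gamma+o_P(1)},$$
by scaling and (3). This completes the proof of Theorem 3.

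For $\bar p(R)$, use the times $ib^2$, $i\le N=\lfloor u/b^2\rfloor$, on both sides. Let $Z^{\rm l},Z^{\rm r}$ be the standardized Brownian increments between these times. Choose the weights corresponding to $(\Pi Z^{\rm l},\Pi Z^{\rm r})$, normalized to sum to one.

With these weights held fixed, the weighted Gaussian sum has standard deviation $\sigma\ge b/\sqrt2$. Its value on the Brownian motions attached to $R$ is $\sigma\Gamma$, where
$$\Gamma^2=|\Pi Z^{\rm l}|^2+|\Pi Z^{\rm r}|^2=(1+o_P(1))\log k$$
by (9). Thus
$$\bar p(R)\le C\big(\Phi(-\Gamma+3C_2)+2u^{-10}\big)=k^{-1/2+o_P(1)}.$$
This proves the first claim of Theorem 5. Its claims about lists are proved next. ∎

### B.6 Proof of Corollary 1 and the rest of Theorem 5

For a valid list $Q$, let $D=\{r:\mathbb P(r\in{\downarrow}Q)>1/2\}$. Then (1) gives $\mathbb P(R\in D)\ge1-2\alpha>0$. By Theorem 3, $D$ contains some $r$ with $p(r)\le k^{-\kappa+o(1)}$. By (7), $\varepsilon(Q)\le p(r)$. The ordering $-p$ attains this rate, since its worst-case tail level is a fixed quantile of $p(R)$.

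For the mean, $r\in{\downarrow}Q$ forces a tail level of at most $p_{\rm mean}(r)$ on the data attaining the minimum. Moreover, the tail level is always at least $\min_Qp_{\rm mean}$. The same argument therefore completes the proof of Theorem 5.

Now consider Algorithm 2. For each pilot, and for $R$, consider the index of the first draw in Step 2 that dominates it, extending the sequence of draws indefinitely. These $\lceil1/\alpha\rceil$ waiting times are exchangeable. We have $R\notin{\downarrow}Q$ only if the waiting time of $R$ is strictly the largest. This has probability at most $\alpha$.

Given a pilot $r$, its waiting time is geometric with parameter $p(r)$. By Theorem 3, the algorithm makes $k^{\kappa+o_P(1)}$ draws.

Finally, fix $h$, the data and $\nu>0$, and put $K=\lceil k^{\kappa+\nu}\rceil$. The tail level of $h(S_{(R^i)})$ is a valid p-value. With probability at least $3/4$, it is at least $1/(4K)$ for all $i\le K$. The algorithm stops within $K$ draws with probability tending to one. Hence $\varepsilon(Q)\ge1/(4K)$ for large $k$. ∎

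### B.7 Proof of Theorem 4

The assumption $\omega\ge C_\alpha$ makes $k$ large and $K\le k$. There are $A\asymp L$ integers $a$ with $4^a\in[k^{1/4},k^{1/2}]$. Put $y_a(r)=x(4^a)/2^a$ and $Y_a=W(4^a)/2^a$. By Lemma 3, $|y_a(R)-Y_a|\le1$ for all such $a$, except with free probability $e^{-ck^{1/8}}$.

The covariance matrix $(2^{-|a-a'|})$ of $Y$ has unit diagonal and operator norm at most 3. The Gaussian Hölder inequality (Chen, Dafnis and Paouris, 2015) then gives
$$\mathbb E\prod_af_a(Y_a)\le\prod_a\big(\mathbb Ef_a(Y_a)^3\big)^{1/3}\quad\text{for }f_a\ge0.$$

Put $u=\frac12\sqrt{\log\omega}$. Let $\mathcal U$ be the up-set of those $r$ with $y_a(r)>u$ for at least half of the indices $a$. Summing over the possible sets of indices and using Lemma 2,
$$\mathbb P(R\in\mathcal U)\le C2^A\Phi(1-u)^{A/6}+Ce^{-ck^{1/8}}\le k^{-c\log\omega}.$$

If $r\notin\mathcal U$, then $R\preceq r$ forces $y_a(R)\le u$ on a fixed set of at least $A/2$ indices. Since $1-\Phi(u+1)\ge\omega^{-1/2}$ for large $\omega$,
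$$\mathbb P(R\preceq r)\le C\Phi(u+1)^{A/6}+Ce^{-ck^{1/8}}\le C(2K)^{-c\sqrt\omega}<\frac{1/2-\alpha}K.$$
A valid list of at most $K$ vectors must therefore meet $\mathcal U$ with probability greater than $1/2$. Whenever it does, the target $h=\mathbf 1_{\mathcal U}\circ\varrho$ has $B_Q(h)=1$, with tail level $\mathbb P(R\in\mathcal U)$. ∎

### B.8 Proof of Corollary 2

On the event $p(R)>a$, we have $h(S^{\rm test})\le h(S_{(R)})\le O_a(h)$ for all monotone $h$. The first claim follows from Theorem 3.

For the second, fix $n$ and let $m\to\infty$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $h(S^{\rm test})=1$ with probability tending to one. Put $r^0=\varrho\big((j/m-m^{-1/3})_j\big)$. Then $O_a(h)=1$ exactly when $p(r^0)>a$.

Let $N_i(r)=\#\{j:r_j\le i\}/m$. The relation $r'\succeq r$ means that $N_i(r')\le N_i(r)$ for all $i\le n$. Both $N_i(r^0)$ and $N_i(R)$ converge to $S_{(i)}$. The vector $(N_i(R'))_{i\le n}$ converges in law to $n$ uniform order statistics, whose joint distribution function is continuous. Hence $p(r^0)-p(R)\to0$ in probability.

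The limiting coverage is thus at most $\limsup_{m\to\infty}\mathbb P(p(R)>a/2)$. By Theorem 3, this tends to zero as $n\to\infty$. ∎
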